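# The Chen–Yang Theorem on the One Standard Error Rule: Is There a Short Proof?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one standard error rule treats the $K$ fold errors of cross validation as if they were independent. Chen and Yang showed that, in regression with squared error loss, their sample variance is nevertheless asymptotically relatively unbiased when the estimator satisfies $\mathbb E\|f-\hat f_n\|_4^4=o(1/n)$. We give a short proof, which compares each fold error with the sum of squared noise variables in that fold and then applies the triangle inequality. No covariance between folds is computed. We assume i.i.d. data, equal folds, and noise $\epsilon$ with conditional mean zero and $0<\operatorname{Var}(\epsilon^2)<\infty$. The last condition is implicit in the original proof and cannot be omitted. The noise may be skewed or heteroscedastic, and $K$ may grow with $n$.

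**Keywords:** cross validation; one standard error rule; variance estimation; regression estimation

## 1. Background

Cross validation (CV) is often reported with a standard error computed from the spread of the errors across folds. The one standard error rule [1,2] uses this number to decide how much estimated accuracy to give up for a simpler model. Since the fold errors are dependent, the number needs a justification. Chen and Yang [3] supplied one, and this paper simplifies their proof.

### 1.1. Cross Validation and Its Standard Error

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$, where $Y=f(X)+\epsilon$. A learning procedure $\delta$ turns a sample of size $N$ into an estimator $\hat f_{\delta,N}$ of $f$. Fix a partition of the indices into $K\ge2$ folds $F_1,\dots,F_K$, each of size $m=n/K$. Let $\hat f_{(-k)}$ be the output of $\delta$ on the observations outside $F_k$. The fold errors and their average are

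$$
W_k=\sum_{i\in F_k}\big(Y_i-\hat f_{(-k)}(X_i)\big)^2,\qquad \bar W=\frac1K\sum_{k=1}^K W_k .
$$

The $W_k$, written $CV_k(\delta)$ in [3], are identically distributed. Their sample variance is

$$
\mathbb S_n(\delta)=\frac1{K-1}\sum_{k=1}^K(W_k-\bar W)^2=\binom K2^{-1}\sum_{j<k}\frac{(W_j-W_k)^2}{2}, \tag{1}
$$

and the standard error used by the rule is $SE(\delta)=\sqrt{\mathbb S_n(\delta)/K}$.

### 1.2. Earlier Work

No estimator of the variance of $K$-fold CV is unbiased under all distributions [4]. Central limit theorems for the CV error under convergence or stability conditions are given in [5–8]; see [9] for a survey. Recent work studies the standard error built from the individual held-out losses, in the proportional regime [10] and for worst-case learners [11].

The only earlier proof of the Chen–Yang theorem that we know is the original one [3] (Appendix B). It uses a lemma on equicorrelated variables to reduce the claim to a bound on $\operatorname{Cov}(W_1,W_2)$, and it calculates $\operatorname{Var}(W_1)$ exactly. It then introduces an auxiliary estimator trained with two folds removed, splits each of $W_1$ and $W_2$ into three parts, and controls the resulting nine covariances.

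The work closest to our argument is that of Wager [12], who traces the idea to Yang [13]. Wager expands the pooled CV error into squared noise, a cross term and squared estimation error. For convergence rates $n^{-\gamma}$ with $1/4<\gamma<1/2$, he shows that the last two terms are negligible in probability. The orthogonality that controls the cross term is also familiar from cross-fitting [14], and mean square approximations of CV by independent sums appear in [7]. We borrow these ideas. Wager does not treat $\mathbb S_n(\delta)$, and an approximation in probability does not determine its expectation.

### 1.3. Goal of This Paper

Our contribution is the observation that the same expansion, bounded in mean square on a single fold, proves the whole theorem. Both $\sqrt{\mathbb E\,\mathbb S_n(\delta)}$ and $\sqrt{\operatorname{Var}(W_k)}$ are seminorms of the random vector $(W_1,\dots,W_K)$, and the two seminorms agree on vectors with i.i.d. coordinates. It is therefore enough to find one such vector close to $(W_1,\dots,W_K)$. The lemma, the exact variance calculation, the auxiliary estimator and the nine covariances all become unnecessary.

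Section 2 states the theorem and examines its conditions, and Section 3 concludes. Appendix A contains the complete proof of the theorem. Appendix B proves the supplementary statements, none of which is used in Appendix A.

## 2. Theoretical Results

### 2.1. When Is the Sample Variance on Target?

Write $\|h\|_q=(\int|h|^q\,dP_X)^{1/q}$, where $P_X$ is the law of $X$.

**Definition 1** ([3]). *We call $\mathbb S_n(\delta)$ asymptotically relatively unbiased (ARU) if $\mathbb E\,\mathbb S_n(\delta)/\operatorname{Var}(W_k)\to1$ as $n\to\infty$.*

**Assumption 1.** *The noise satisfies $\mathbb E(\epsilon\mid X)=0$, $\mu^4:=\mathbb E\epsilon^4<\infty$ and $\tau^2:=\operatorname{Var}(\epsilon^2)>0$.*

**Theorem 1.** *In the setting of Section 1.1, let Assumption 1 hold, and let $K\ge 2$ be fixed or depend on $n$. If $\mathbb E\|f-\hat f_{\delta,n}\|_4^4=o(1/n)$, then*

$$
\frac{\operatorname{Var}(W_k)}{m}\to\tau^2\qquad\text{and}\qquad\frac{\mathbb E\,\mathbb S_n(\delta)}{m}\to\tau^2 .
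$$

*In particular, $\mathbb S_n(\delta)$ is ARU.*

**Remark 1.** Theorem 1 contains Theorem 1 of [3]. The statement there lists no conditions on the noise, but its proof uses Assumption 1, with $\tau^2>0$ entering where $\operatorname{Var}(W_1)$ is said to be of order $n$. If $\tau^2=0$, the conclusion can fail (Example 1 below). If $\mathbb E\epsilon^4=\infty$, the rate condition forces $\mathbb EW_k^2=\infty$ for large $n$, and Definition 1 has no meaning. The original proof also takes $K$ fixed, $\epsilon$ independent of $X$, and $\mathbb E\epsilon^3=0$. We need none of these three conditions.

**Remark 2.** The proof gives finite-sample bounds. Put

$$
r=\big(\mathbb E\|f-\hat f_{\delta,n-m}\|_4^4\big)^{1/4},\qquad \eta=\sqrt m\,r^2+2\mu r . \tag{2}
$$

Under Assumption 1, whenever $r<\infty$,

$$
\Big|\sqrt{\operatorname{Var}(W_k)/m}-\tau\Big|\le\eta,\qquad
\Big|\sqrt{\mathbb E\,\mathbb S_n(\delta)/m}-\tau\Big|\le\sqrt2\,\eta . \tag{3}
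$$

Hence $P_X$, $f$ and $\delta$ may change with $n$, as in high-dimensional regression, provided that the law of $\epsilon$ is fixed and $mr^4\to0$.

**Remark 3.** For fixed $K$, the hypotheses of Theorem 1 also give $\operatorname{Corr}(W_j,W_k)\to0$ for $j\ne k$, and $\mathbb E[SE(\delta)^2]/\operatorname{Var}(\bar W)\to1$. Thus the related conclusions of [3] are recovered as well (Appendix B.1).

### 2.2. Is Fast Convergence Needed?

A change to one estimate in the proof allows slower convergence when the loss of the estimator fluctuates little. Conditions with a similar purpose appear in the limit theorems with deterministic centering in [9].

**Theorem 2.** *In the setting of Section 1.1, let Assumption 1 hold. Allow $K$, $P_X$, $f$ and $\delta$ to depend on $n$, with the law of $\epsilon$ fixed. Let $r$ be as in (2) and $v^2=\operatorname{Var}(\|f-\hat f_{\delta,n-m}\|_2^2)$. If $r\to0$ and $mv^2\to0$, then the conclusions of Theorem 1 hold.*

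**Remark 4.** Let $X\sim N(0,I_p)$, let $f$ be linear, let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ be independent of $X$, and let $\delta$ be least squares. For fixed $K$, the condition $mr^4\to0$ requires $p=o(\sqrt n)$, the range discussed in [3] (Remark 1). Theorem 2 applies whenever $p=o(n)$ (Appendix B.3).

### 2.3. Two Illustrative Examples

In both examples, $f=0$ and the noise is independent of $X$. We write $Z_k=m^{-1/2}\sum_{i\in F_k}\epsilon_i$.

**Example 1** (the condition $\tau^2>0$ cannot be omitted). Let $\epsilon=\pm1$ with equal probabilities, let $K=2$, and let $\delta$ return the mean of the training responses. Then $\mathbb E\|f-\hat f_{\delta,n}\|_4^4\le3/n^2$, so the rate condition holds. We have

$$
W_1=m-2Z_1Z_2+Z_2^2,\qquad W_2=m-2Z_1Z_2+Z_1^2 .
$$

Since $\operatorname{Var}(Z_k^2)=2-2/m$, it follows that $\mathbb E\,\mathbb S_n(\delta)=2-2/m$ and $\operatorname{Var}(W_k)=6-2/m$. Their ratio tends to $1/3$.

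**Example 2** ($o(1/n)$ cannot be replaced by $O(1/n)$). A subsampling example in [3] (Section 2.2) points to this threshold; here is an explicit version. Let $\epsilon\sim N(0,1)$, $K=3$ and $\hat f_{\delta,N}=N^{-3/4}\sum_{i=1}^NY_i$. Then $\mathbb E\|f-\hat f_{\delta,n}\|_4^4=3/n$. With $A_k=\sum_{i\in F_k}\epsilon_i^2$ and $T_k=2^{-1/2}\sum_{j\ne k}Z_j$,

$$
\frac{W_k}{\sqrt m}=\frac{A_k}{\sqrt m}+\frac{T_k^2}{\sqrt2}-\frac{2Z_kT_k}{(2m)^{1/4}} .
$$

The last term tends to zero in mean square. Jointly normal centered variables satisfy $\operatorname{Cov}(U^2,V^2)=2\operatorname{Cov}(U,V)^2$. Hence $\operatorname{Cov}(A_j,T_k^2)\in\{0,1\}$, $\operatorname{Var}(T_k^2)=2$, and $\operatorname{Cov}(T_j^2,T_k^2)=1/2$ for $j\ne k$. Therefore $\operatorname{Var}(W_k)/m\to3$ and $\operatorname{Cov}(W_j,W_k)/m\to1/4$ for $j\ne k$. By (1), $\mathbb E\,\mathbb S_n(\delta)/\operatorname{Var}(W_k)\to11/12$.

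## 3. Conclusions

Under Assumption 1 and the Chen–Yang rate condition, each fold error is close in mean square to the sum of squared noise variables in its fold. These sums are i.i.d., so their sample variance is exactly unbiased. The triangle inequality transfers this property to the fold errors, up to a vanishing relative error.

Like the original theorem, the result concerns the expectation of the sample variance for a given procedure. It does not assert that a single realized standard error is accurate, or that the model chosen by the one standard error rule performs well.

## Appendix A. Proof of the Main Result

For a random variable $U$, write $\operatorname{rms}(U)=(\mathbb EU^2)^{1/2}$ and $\operatorname{sd}(U)=\operatorname{Var}(U)^{1/2}$. Both satisfy the triangle inequality, and $\operatorname{sd}\le\operatorname{rms}$. Let $r$ and $\eta$ be as in (2). Since the training size $n-m$ is at least $n/2\ge m$, the hypothesis gives $mr^4\to0$, and hence $\eta\to0$.

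**Step 1: each fold error is close to its noise part.** Put $g_k=f-\hat f_{(-k)}$ and $A_k=\sum_{i\in F_k}\epsilon_i^2$. Then

$$
W_k-A_k=\sum_{i\in F_k}g_k(X_i)^2+2\sum_{i\in F_k}\epsilon_i\,g_k(X_i). \tag{A1}
$$

For $i\in F_k$, the point $X_i$ is independent of $g_k$, so $\mathbb E\,g_k(X_i)^4=r^4$. Thus each term of the first sum has rms $r^2$. By the Cauchy–Schwarz inequality, each term of the second sum has rms at most $\mu r$.

The terms of the second sum are orthogonal. Indeed, for $i\ne j$ in $F_k$, conditioning on $X_i$ and all observations other than the $i$-th fixes $g_k(X_i)\,\epsilon_j\,g_k(X_j)$ and leaves $\epsilon_i$ with mean zero. Consequently,

$$
\operatorname{rms}(W_k-A_k)\le mr^2+2\sqrt m\,\mu r=\sqrt m\,\eta . \tag{A2}
$$

**Step 2: the triangle inequality.** The $A_k$ are i.i.d. with variance $m\tau^2$. So $\operatorname{sd}(A_k)=\sqrt m\,\tau$, and $\operatorname{rms}(A_j-A_k)=\sqrt{2m}\,\tau$ for $j\ne k$. By (A2),

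$$
\left|\frac{\operatorname{sd}(W_k)}{\sqrt m}-\tau\right|\le\eta,\qquad
\left|\frac{\operatorname{rms}(W_j-W_k)}{\sqrt{2m}}-\tau\right|\le\sqrt2\,\eta . \tag{A3}
$$

By (1), $\mathbb E\,\mathbb S_n(\delta)/m$ is the average of $\operatorname{rms}(W_j-W_k)^2/(2m)$ over all pairs $j<k$. Its square root is therefore also within $\sqrt2\,\eta$ of $\tau$, which proves (3). Since $\eta\to0$ and $\tau>0$, Theorem 1 follows. ∎

## Appendix B. Proofs of the Supplementary Statements

### Appendix B.1. Proof of Remark 3

The variables $W_j$ and $W_k$ have the same mean and variance. By (A3),

$$
\operatorname{Cov}(W_j,W_k)=\operatorname{Var}(W_k)-\tfrac12\operatorname{rms}(W_j-W_k)^2=o(m)\qquad(j\ne k).
$$

So the correlation tends to zero. For fixed $K$, both $\operatorname{Var}(\bar W)$ and $\mathbb E[SE(\delta)^2]$ then equal $m\tau^2/K+o(m)$. ∎

### Appendix B.2. Proof of Theorem 2

Let $Q_k$ be the first sum in (A1). Its mean $b$ does not depend on $k$. Given the training data, $Q_k$ is a sum of $m$ i.i.d. terms with mean $\|g_k\|_2^2$ and variance at most $\|g_k\|_4^4$. The law of total variance gives $\operatorname{Var}(Q_k)\le mr^4+m^2v^2$. Keeping the bound on the second sum in (A1), we obtain

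$$
\operatorname{rms}(W_k-b-A_k)\le\sqrt m\,\big(r^2+\sqrt m\,v+2\mu r\big)=o(\sqrt m).
$$

Subtracting $b$ from every $W_k$ changes neither $\operatorname{Var}(W_k)$ nor $\mathbb S_n(\delta)$. Step 2 of Appendix A, applied to $W_k-b$, completes the proof. ∎

### Appendix B.3. Proof of Remark 4

Let $p=o(n)$, $N=n-m$ and $\nu=N-p+1$, so that $\nu$ is of order $n$. Let $M$ be the Gram matrix of the training design, which has the Wishart law $W_p(N,I_p)$. Given the design, the error in the coefficient vector is $N(0,\sigma^2M^{-1})$. Thus $\|g_k\|_2^2$ has the law of $\sigma^2\xi^\top M^{-1}\xi$, where $\xi\sim N(0,I_p)$ is independent of $M$.

For such $M$ and $\xi$, with $N\ge p$, the ratio $\xi^\top\xi/\xi^\top M^{-1}\xi$ is $\chi^2_\nu$ and is independent of $\xi$ [15] (Theorem 3.2.12). So $\|g_k\|_2^2$ is distributed as $\sigma^2\chi_p^2/\chi_\nu^2$, with independent numerator and denominator. Also $\|g_k\|_4^4=3\|g_k\|_2^4$, because $g_k$ is linear and $X$ is normal. For $\nu>4$, this gives

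$$
r^4=\frac{3\sigma^4p(p+2)}{(\nu-2)(\nu-4)}\asymp\frac{p^2}{n^2},\qquad
v^2=\frac{2\sigma^4p(p+\nu-2)}{(\nu-2)^2(\nu-4)}\asymp\frac{p}{n^2}.
$$

Hence $r\to0$ and $mv^2\to0$. For fixed $K$, we have $mr^4\to0$ exactly when $p=o(\sqrt n)$. ∎
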